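# How Conservative Must a Kernel Ambiguity Set Be? Sharp Bounds over All Kernels, Centers and Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball of kernel mean embeddings contains the true distribution at a radius of order $M^{-1/2}$, where $M$ is the sample size, in every dimension. We determine how much such a ball must overestimate the risk when its kernel, center and radius may all be learned from the data. For every class of bounded losses of moderate metric entropy, the answer is, up to constants and a term $M^{-1/2}$, the largest bias obtainable by coupling the loss to the data point with maximal correlation at most $M^{-1/2}$. For linear and polynomial chance constraints in $\mathbb R^d$, $d\ge2$, the optimal overestimate has exact order $M^{-1/(d+1)}$, with no assumption on the distribution. The lower bound persists for events of probability zero. In high dimension, every kernel needs $2^d$ samples to reach an accuracy that another ambiguity set reaches with $O(d^2)$.

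## I. Introduction

Suppose a controller is simulated $M$ times and never violates its constraint. Reporting a violation probability of zero would be reckless. Zhu, Jitkrittum, Diehl and Schölkopf [1] proposed to report the largest violation probability among all distributions whose kernel mean embedding is close to that of the data. This guards against events that the sample has missed. It can also raise false alarms, since a safe controller is rejected whenever the reported number is too large. We ask how close to the truth that number can be, if the ambiguity set is to contain the true distribution and the kernel is chosen as well as possible.

*Kernel moment problem.* For a loss $l$, the report is the value of

$$
\underset{Q\in\mathcal C}{\text{maximize}}\ \int l\,dQ,\qquad \mathcal C=\{Q:\|\mu_Q-\hat\mu\|_{\mathcal H}\le\epsilon\}.\tag{1}
$$

The choice of $\epsilon$ was left open in [1]. The dual of (1), which searches for a majorant of $l$ in the reproducing kernel Hilbert space (RKHS), was derived in [2]. The works [3], [4] obtained dimension-free guarantees for losses in the RKHS. For Sobolev losses and the Gaussian kernel, [4] gives a logarithmic rate. The authors of [5] applied (1) to chance constraints, with a dimension-free radius and a bootstrap refinement. Their guarantee concerns feasibility and does not bound conservativeness. Recently, [6] extended [4] to contaminated data and proved a matching lower bound for a constructed kernel and losses of bounded RKHS norm. All these results take the kernel as given; see Table I.

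**Table I. Guarantees for kernel ambiguity sets**

| Work | Kernel | Losses | Result |
|---|---|---|---|
| [3], [4], [6] | fixed | in the RKHS | rate $M^{-1/2}$ |
| [4] | Gaussian | Sobolev | logarithmic upper bound |
| [5] | fixed | chance constraints | feasibility at radius $M^{-1/2}$ |
| This paper | any, also learned | general; chance constraints | matching upper and lower bounds |

The closest mathematical ideas come from other fields. Optimal ellipsoids for finite set systems are described by factorization norms [7], and an approximate factorization norm characterizes non-interactive local privacy [8]. Our Lemma 2 is a one-sided relative of these dualities and of the sandwiching duality of [9]. Our Fourier estimate follows the method of geometric discrepancy theory [10], and our use of polynomial partitions is close to [11].

The *main contributions* are a characterization of the least conservative kernel ambiguity set for a general class of losses (Theorem 1) and its exact order for chance constraints (Theorem 2). For bounded densities, we also give an explicit optimal kernel (Proposition 1).

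*Organization.* Sec. II gives the definitions. Sec. III states the main results, and Sec. IV works out two examples. Sec. V concludes. The proofs are in Sec. VI.

*Notation.* $\mathcal X\subseteq\mathbb R^d$ is a Borel set and $\mathcal P$ is the set of probability measures on it. $\mathcal F$ is a nonempty class of measurable losses $l:\mathcal X\to[0,1]$. We write $Pf=\int f\,dP$ and identify sets with their indicators. The positive constants $c,C$ may change from line to line. They are absolute in Lemmas 1 and 2, Theorem 1 and Proposition 3. Elsewhere they may depend on $d$, the complexity $s$ and the level $\alpha$. Outer expectations are understood where needed.

## II. Preliminaries on embeddings and maximal correlation

A bounded measurable positive semidefinite kernel $k$ with RKHS $\mathcal H$ embeds $Q\in\mathcal P$ as $\mu_Q=\int k(x,\cdot)\,dQ(x)$. If $\hat P$ is the empirical measure of $m$ independent samples from $P$, then

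$$
|Qf-Pf|\le\|f\|_{\mathcal H}\|\mu_Q-\mu_P\|_{\mathcal H},\qquad \mathbb E\|\mu_{\hat P}-\mu_P\|_{\mathcal H}^2\le\frac1m\int k(x,x)\,dP(x).\tag{2}
$$

On a finite domain a kernel is a matrix $K\succeq0$, and $\|f\|_{\mathcal H}\le a$ is equivalent to $ff^\top\preceq a^2K$.

A *kernel rule* maps $M$ independent samples from $P$, and possibly extra randomness, to a kernel $k$, a center $\hat\mu\in\mathcal H$ and a radius $\epsilon$. It thereby defines the set $\mathcal C$ in (1). This covers the median heuristic, sums of kernels, learned feature maps, shrinkage centers and bootstrap radii. The center need not be the embedding of a distribution.

Fix $0<\alpha\le0.05$. A rule is *valid* if $\Pr(P\in\mathcal C)\ge1-\alpha$ for every $P\in\mathcal P$. Its *overestimate* of the risk, and the best achievable overestimate, are

$$
\Delta(l)=\Big(\sup_{Q\in\mathcal C}Ql-Pl\Big)_+,\qquad R_M(\mathcal F)=\inf_{\text{valid rules}}\ \sup_{P\in\mathcal P}\ \mathbb E\sup_{l\in\mathcal F}\Delta(l).
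$$

A supremum over an empty $\mathcal C$ is taken to be zero. The rule may be tailored to $\mathcal F$. Since a rule can ignore samples, $R_M$ is nonincreasing in $M$.

The *maximal correlation* [13] of a random pair $(L,X)$ is the least $\rho$ such that $\operatorname{Var}\mathbb E[f(X)\mid L]\le\rho^2\operatorname{Var}f(X)$ for all $f$. Equivalently, it is the largest correlation between a function of $L$ and a function of $X$. Define the *selection bias*

$$
B_{\mathcal F}(\rho)=\sup\big\{\mathbb E\,L(X)-\mathbb E\,L(X')\big\}.
$$

The supremum runs over finitely supported pairs $(L,X)\in\mathcal F\times\mathcal X$ with maximal correlation at most $\rho$. Here $X'$ is a copy of $X$ independent of $L$. This quantity involves neither kernels nor samples.

## III. The least conservative kernel ambiguity set

We begin with two lemmas. The first identifies perturbations that no valid rule can exclude.

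Let $U_1,\dots,U_N\in\mathcal P$ and let $\pi$ be a probability vector on $\{1,\dots,N\}$. For $\nu\in\mathbb R^N$ put $\nu[l]=\sum_y\nu_yU_yl$. Call a random pair $(L,\nu)\in\mathcal F\times\mathbb R^N$ *admissible* if

$$
\sum_y\nu_y=0,\qquad \nu\ge-\pi,\qquad \mathbb E(\nu f)^2\le\frac{\operatorname{Var}_\pi f}{M}\quad\text{for all }f\in\mathbb R^N.\tag{3}
$$

**Lemma 1.** *Let $(L,\nu)$ be admissible. Independently, draw $Y_1,\dots,Y_{2M}$ i.i.d. from $\pi$, put $P=\frac1{2M}\sum_iU_{Y_i}$, and draw $M$ samples from $P$. Suppose a kernel rule satisfies $\Pr(P\in\mathcal C)\ge0.94$ in this experiment. Then:*

*(i) $\mathbb E\sup_{l\in\mathcal F}\Delta(l)\ge c\,\mathbb E\nu[L]-C/M$.*

*(ii) If $\nu[L]\ge\beta$ almost surely, then $\mathbb E\Delta(L)\ge c\beta-C/M$.*

The second lemma shows that a small selection bias yields a good kernel for any known distribution.

**Lemma 2.** *Let $\mathcal X$ and $\mathcal F$ be finite, and let $2B_{\mathcal F}(M^{-1/2})+M^{-1/2}\le\Gamma\le1$. For every $\pi\in\mathcal P$ there are a matrix $K$ and functions $(f_l)_{l\in\mathcal F}$ such that, for all $l$,*

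$$
f_l\ge l,\qquad f_lf_l^\top\preceq K,\qquad \operatorname{diag}K\le C_0M\Gamma,\tag{4}
$$

$$
\pi(f_l-l)\le3\Gamma,\qquad \pi(\operatorname{diag}K)\le C_0M\Gamma^2.\tag{5}
$$

*Here $C_0$ is an absolute constant.*

The distribution is of course unknown, and it cannot in general be estimated in total variation. A kernel of the same quality can nevertheless be learned, which gives the main result.

**Theorem 1.** *Let $n\le\infty$ be the least size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ uniformly within $M^{-1/2}$. Then*

$$
c\,B_{\mathcal F}(M^{-1/2})-\frac CM\ \le\ R_M(\mathcal F)\ \le\ \frac C{\sqrt\alpha}\Big(B_{\mathcal F}(M^{-1/2})+\frac1{\sqrt M}+\frac{\log^4n}{M}\Big).
$$

*In particular, suppose that $\log n\le M^{1/8}$, that some loss takes both values $0$ and $1$, and that $M\ge C$. Then*

$$
R_M(\mathcal F)\asymp B_{\mathcal F}(M^{-1/2})+M^{-1/2},
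$$

*with constants depending only on $\alpha$.*

The entropy condition holds for large $M$ whenever the loss is uniformly Lipschitz in a bounded, finite-dimensional decision variable.

*Remark.* Finite VC dimension does not imply $R_M\to0$. Take the lines in a disjoint union of projective planes of unbounded order $q$, a class of VC dimension two [14]. A uniformly random incident line–point pair has maximal correlation $\sqrt q/(q+1)$ and bias $1-(q+1)/(q^2+q+1)$. Hence $B_{\mathcal F}(\rho)=1$ for every $\rho>0$, and $R_M\ge c$ for all $M$.

### Application: worst-case violation probabilities

A subset of $\mathbb R^d$ has *complexity at most $s$* if membership in it is determined by the signs of $s$ polynomials of degree at most $s$. Let $\mathcal S_s$ be the class of such sets. We also consider the hinge losses that underlie conditional value-at-risk,

$$
\mathcal G=\{\tfrac12(w^\top x-t)_+:\|w\|=1,\ |t|\le1\},
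$$

on the unit ball.

**Lemma 3.** *Let $0<\rho\le1/2$. Then $B_{\mathcal S_s}(\rho)\le C\rho^{2/(d+1)}$ for $d\ge2$, and $B_{\mathcal S_s}(\rho)\le C\rho\log(1/\rho)$ for $d=1$. For $d\ge4$, $B_{\mathcal G}(\rho)\le C\rho^{4/(d+1)}$.*

Let $\mathcal P_0$ consist of the distributions whose density with respect to the uniform law on the unit ball lies in $[1/2,2]$. Put

$$
r_M=M^{-1/(d+1)}\quad(d\ge2),\qquad r_M=M^{-1/2}\log M\quad(d=1).
$$

**Theorem 2.** *For all sufficiently large $M$, the following hold.*

*(a) If $\mathcal X=\mathbb R^d$ and $\mathcal F\subseteq\mathcal S_s$ contains all open half-spaces, then $c\,r_M\le R_M(\mathcal F)\le C\,r_M$.*

*(b) For every kernel rule that is valid merely on $\mathcal P_0$, there are $P\in\mathcal P_0$ and a fixed open half-space $A$ with $\mathbb E\Delta(A)\ge c\,r_M$.*

*(c) If $d\ge4$, then $R_M(\mathcal G)\asymp M^{-2/(d+1)}$.*

Part (b) shows that the slow rate occurs for a single linear constraint and a density bounded above and below. For such densities the optimal rate is attained by a fixed kernel and the empirical center.

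**Proposition 1.** *Partition $\mathcal X=[-1,1]^d$ into $2^{jd}$ dyadic cubes at each level $j\ge0$. Let $J=\lceil(\log_2M)/(d+1)\rceil$, with $M\ge2$, and*

$$
k(x,x')=\sum_{j=0}^J2^{j(d-1)/2}\,\mathbf 1\{x,x'\text{ lie in the same cube of level }j\}.
$$

*Write $\kappa=k(x,x)$. The ball of radius $\sqrt{\kappa/(\alpha M)}$ around the empirical embedding is valid.*

*Let $a,\Lambda\ge1$ and let $P$ have density at most $\Lambda$. Then $\mathbb E\sup_A\Delta(A)\le Ca\Lambda r_M$. The supremum is over all Borel sets $A$ such that, for each $j$, at most $a2^{j(d-1)}$ cubes of level $j$ meet both $A$ and its complement.*

With $a$ depending only on $d$, this includes all convex sets and their complements.

### Comparison with a non-Hilbertian ambiguity set

Consider the set of all $Q$ with $|Q(A)-\hat P(A)|\le C_\alpha\sqrt{d/M}$ for every half-space $A$, where $C_\alpha$ depends only on $\alpha$. By the VC inequality [19], this set is valid, and its expected overestimate on half-spaces is $O(\sqrt{d/M})$. The exponent $1/(d+1)$ is therefore the price of describing ambiguity by one Hilbert norm.

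## IV. Examples

### A. An event that never occurs

We return to the zero-count problem of [1]. The violation set of the quadratic constraint $(w^\top x-t)^2\ge\delta^2$ is an open slab.

**Proposition 2.** *Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $M$ be sufficiently large. For every valid kernel rule there are an absolutely continuous $P$ and an open slab $A$ with*

$$
P(A)=0,\qquad \mathbb E\sup_{Q\in\mathcal C}Q(A)\ge cM^{-1/(d+1)}.
$$

In contrast, the $\varepsilon$-net theorem [15] certifies probability $O(d\log M/M)$ simultaneously for all slabs that contain no sample.

### B. Linear constraints in high dimension

**Proposition 3.** *Let $\mathcal F$ be the half-spaces on $\mathcal X=\{0,1\}^d$, with $d\ge C$. Then $R_M(\mathcal F)\ge c/\sqrt d$ for all $M<2^d$.*

The VC ambiguity set above has a smaller overestimate with $O(d^2)$ samples.

## V. Conclusion

The least conservative kernel ambiguity set is governed by the selection bias at maximal correlation $M^{-1/2}$. For chance constraints this gives the exponent $1/(d+1)$. A dimension-free radius thus does not give a dimension-free worst-case probability, however the kernel is learned.

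These results concern sets that contain the true distribution. They do not exclude smaller radii justified for particular losses by other arguments. The rule behind Theorem 1 comes from a minimax argument and is not claimed to be efficiently computable. We do not know whether its entropy term can be removed in general.

## References

[1] J.-J. Zhu, W. Jitkrittum, M. Diehl, B. Schölkopf, "Worst-case risk quantification under distributional ambiguity using kernel mean embedding in moment problem," arXiv:2004.00166.

[2] J.-J. Zhu, W. Jitkrittum, M. Diehl, B. Schölkopf, "Kernel distributionally robust optimization," arXiv:2006.06981.

[3] M. Staib, S. Jegelka, "Distributionally robust optimization and generalization in kernel methods," arXiv:1905.10943.

[4] Y. Zeng, H. Lam, "Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization," arXiv:2106.11180.

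[5] Y. Nemmour, H. Kremer, B. Schölkopf, J.-J. Zhu, "Maximum mean discrepancy distributionally robust nonlinear chance-constrained optimization with finite-sample guarantee," arXiv:2204.11564.

[6] C. Dellaporta, A. Barp, F.-X. Briol, "MMD-DRO bridges distributional and contamination robustness," arXiv:2612.06064.

[7] J. Matoušek, A. Nikolov, K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, 2020.

[8] A. Edmonds, A. Nikolov, J. Ullman, "The power of factorization mechanisms in local and central differential privacy," *STOC*, 2020.

[9] L. Bazzi, "Polylogarithmic independence can fool DNF formulas," *SIAM J. Comput.*, 2009.

[10] J. Matoušek, *Geometric Discrepancy*. Springer, 1999.

[11] J. Tidor, H.-H. H. Yu, "Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results," arXiv:2407.20221.

[12] P. Raghavendra, N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

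[13] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, 1959.

[14] N. Alon, D. Haussler, E. Welzl, "Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension," *SoCG*, 1987.

[15] D. Haussler, E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[16] L. Guth, "A restriction estimate using polynomial partitioning," *J. Amer. Math. Soc.*, 2016.

[17] S. Barone, S. Basu, "Refined bounds on the number of connected components of sign conditions on a variety," *Discrete Comput. Geom.*, 2012.

[18] K. Clarkson, "New applications of random sampling in computational geometry," *Discrete Comput. Geom.*, 1987.

[19] A. van der Vaart, J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

## VI. Proofs of theoretical results

### A. Proof of Lemma 1

Since $\nu[L]\le1$, we may assume that $M$ exceeds any absolute constant.

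*Step 1: half of $P$ is hidden.* Generate each sample by choosing a uniform index $i\le2M$ and drawing from $U_{Y_i}$. Extend the chosen indices, by a fixed convention, to a set of exactly $M$ indices. Condition on the chosen indices, the labels $Y_i$ in this set, the samples, and the randomness of the rule. Now $\mathcal C$ is fixed, and the other $M$ labels are i.i.d. from $\pi$. Rename them $Y_1,\dots,Y_M$.

Let $E=\{P\in\mathcal C\}$ and let $p$ be its conditional probability. By Markov's inequality, $p\ge0.9$ with probability at least $0.4$. It suffices to prove both claims conditionally in that case.

*Step 2: a ball around a genuine distribution.* Let $P^*=\mathbb E[P\mid E]=\sum_yw_y^*U_y$. By convexity, $P^*\in\mathcal C$. Fix $\tau>0$ and put

$$
b=\mu_{P^*}-\hat\mu,\qquad Z=\mu_P-\mu_{P^*},\qquad \eta=\epsilon^2+\tau-\|b\|^2>0.
$$

On $E$ we have $\|Z\|^2+2\langle b,Z\rangle\le\eta$. Since $\mathbb E[Z\mid E]=0$, it follows that $\mathbb E[\|Z\|^2\mid E]\le\eta$ and

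$$
\mathbb E\big[|\langle b,Z\rangle|\,\big|\,E\big]=2\,\mathbb E\big[\langle b,Z\rangle_+\,\big|\,E\big]\le\eta.
$$

Define the Hilbert norm $\|v\|_*^2=\|v\|^2/\eta+\langle b,v\rangle^2/\eta^2$. Then $\mathbb E[\|Z\|_*\mid E]\le2$. Moreover,

$$
\|v\|_*\le\tfrac13\quad\Longrightarrow\quad\|b+v\|^2\le\|b\|^2+\tfrac23\eta+\tfrac19\eta\le\epsilon^2+\tau.\tag{6}
$$

*Step 3: coverage bounds the features.* Markov's inequality gives $\Pr(\|Z\|_*\le200)\ge0.891$. Let $\phi_y=\mu_{U_y}$ and $\zeta_i=\phi_{Y_i}-\phi_{Y_i'}$, where the $Y_i'$ are independent copies. The difference of two independent copies of $Z$ is $\frac1{2M}\sum_i\zeta_i$. Therefore

$$
\Pr\Big(\Big\|\sum_i\zeta_i\Big\|_*>800M\Big)\le1-0.891^2<0.21.
$$

The $\zeta_i$ are symmetric, so we may insert independent random signs $\sigma_i$. Put $V=\sum_i\|\zeta_i\|_*^2$. Given the $\zeta_i$, the variable $\|\sum_i\sigma_i\zeta_i\|_*^2$ has mean $V$ and second moment at most $3V^2$. If $V>0$, the Paley–Zygmund inequality shows that it exceeds $V/10$ with probability at least $0.27$. Hence $\Pr(V\ge10(800M)^2)\le0.21/0.27<0.8$, and

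$$
\big(\mathbb E\,e^{-\|\zeta_1\|_*^2/M^2}\big)^M=\mathbb E\,e^{-V/M^2}\ge c.
$$

Since $1-e^{-u}\ge\frac12\min(1,u)$, we obtain $\mathbb E\min(M^2,\|\zeta_1\|_*^2)\le CM$. Fix a value $y_0$ of $Y_1'$ for which this bound holds. The set $S_1=\{y:\|\phi_y-\phi_{y_0}\|_*\le M\}$ then satisfies

$$
\pi(S_1^c)\le C/M,\qquad \sum_{y\in S_1}\pi_y\|\phi_y-\phi_{y_0}\|_*^2\le CM.\tag{7}
$$

*Step 4: $P^*$ has mass to move.* Let $r(y)=\Pr(E\mid Y_1=y)$. The event $E$ is symmetric in the hidden labels, so $w_y^*\ge\pi_yr(y)/(2p)$. The variables $r(Y_i)-p$ are the projections of $\mathbf 1_E-p$ onto mutually orthogonal subspaces. Thus $M\operatorname{Var}_\pi r\le1/4$, and Chebyshev's inequality gives $\pi(r<p/2)\le2/M$.

Put $S=S_1\cap\{r\ge p/2\}$. Then $\pi(S^c)\le C/M\le1/2$, and $w^*\ge\pi/4$ on $S$.

*Step 5: moving the mass.* Define $\tilde\nu=\nu\mathbf 1_S-\nu(S)\pi_S$, where $\pi_S=\pi(\cdot\mid S)$. This vector has total mass zero. Since $\nu(S)=-\nu(S^c)\le\pi(S^c)$, we have $\tilde\nu\ge-\pi_S\ge-2\pi\mathbf 1_S$.

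Also $\tilde\nu f=\nu((f-\pi_Sf)\mathbf 1_S)$. By (3),

$$
\mathbb E(\tilde\nu f)^2\le\frac1M\sum_{y\in S}\pi_y(f_y-\pi_Sf)^2\le\frac1M\sum_{y\in S}\pi_y(f_y-f_{y_0})^2.
$$

Apply this to the coordinates of the $\phi_y$ in a $\|\cdot\|_*$-orthonormal basis, and use (7). For $v=\sum_y\tilde\nu_y\phi_y$ we get $\mathbb E\|v\|_*^2\le C$.

The truncation changes $\nu[L]$ by at most $2e$, where $e=|\nu|(S^c)$. From $|\nu|\le\nu+2\pi$ and (3),

$$
\mathbb E\,e\le\sqrt{\pi(S^c)/M}+2\pi(S^c)\le C/M.
$$

Let $T=8+3\|v\|_*$, so that $\mathbb ET\le C$. By Step 4, $w^*+\tilde\nu/T$ is a probability vector. By (6), the corresponding mixture lies in the ball of squared radius $\epsilon^2+\tau$ around $\hat\mu$. Let $G_\tau(l)\ge0$ be the maximum of $Ql-P^*l$ over mixtures $Q$ of the $U_y$ in that ball. We have shown that

$$
\nu[L]\le T\,G_\tau(L)+2e.
$$

Taking expectations gives $\sup_lG_\tau(l)\ge c\,\mathbb E\nu[L]-C/M$. With probability at least $1/2$, both $T\le C$ and $e\le C/M$. Under the assumption of (ii), this gives $\mathbb EG_\tau(L)\ge c\beta-C/M$.

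As $\tau\downarrow0$, the feasible weight vectors form nested compact sets. Hence $G_\tau\to G_0$ uniformly on $\mathcal F$, and both bounds hold for $G_0$. Finally, for each $l$,

$$
\mathbb E\Delta(l)\ge p\Big(\sup_{Q\in\mathcal C}Ql-P^*l\Big)\ge0.9\,G_0(l).
$$

Both claims follow. ∎

### B. Proof of Lemma 2

*Step 1: admissible pairs have bias at most $\Gamma$.* Take $U_x=\delta_x$ and let $(L,\nu)$ be admissible, with $\nu$ a function of $L$. Given $L$, draw $X$ from $\pi+\nu/2$. The law $\pi'$ of $X$ satisfies $\pi'\ge\pi/2$, so

$$
\operatorname{Var}\mathbb E[f(X)\mid L]\le\frac{\operatorname{Var}_\pi f}{4M}\le\frac{\operatorname{Var}_{\pi'}f}{2M}.
$$

The bias of this pair is $\frac12(\mathbb E\nu[L]-\mathbb E\,\nu\bar l)$, where $\bar l=\mathbb EL$. By (3), $|\mathbb E\,\nu\bar l|\le M^{-1/2}$. Therefore

$$
\mathbb E\nu[L]\le2B_{\mathcal F}(M^{-1/2})+M^{-1/2}\le\Gamma.\tag{8}
$$

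*Step 2: duality.* Put $\lambda=1/(4M\Gamma)$. Over scalars $v,a_l$, functions $g_l$ and symmetric matrices $K$, consider

$$
\begin{aligned}
&\text{minimize}&&v+\lambda\,\pi(\operatorname{diag}K)\\
&\text{subject to}&&\pi(a_l+g_l-l)\le v,\quad a_l+g_l\ge l,\quad g_lg_l^\top\preceq K\qquad(l\in\mathcal F).
\end{aligned}
$$

This program is convex and strictly feasible, and its value $V$ is finite. So there are optimal multipliers $q_l\ge0$, $m_l\in\mathbb R_+^{\mathcal X}$ and $Z_l\succeq0$ for the three constraints. Minimizing the Lagrangian over $v$, $a_l$ and $K$ forces

$$
\sum_lq_l=1,\qquad m_l(\mathcal X)=q_l,\qquad \sum_lZ_l=\lambda\operatorname{Diag}(\pi).
$$

Indices with $q_l=0$ contribute nothing to the dual value, and we omit them. Put $\nu_l=m_l/q_l-\pi$. Minimizing over $g_l$ gives

$$
V=\sum_lq_l(\nu_l[l]-\tau_l),\qquad\text{where}\quad q_l\tau_l=\sup_g\{q_l\nu_lg-g^\top Z_lg\}\in[0,\infty).
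$$

Scaling $g$ in this supremum shows that $q_l(\nu_lg)^2\le4\tau_l\,g^\top Z_lg$. With $u_l=\max(1,\tau_l/\Gamma)$, it follows that

$$
\sum_l\frac{q_l}{u_l}(\nu_lg)^2\le4\Gamma\lambda\,\pi(g^2)=\frac{\pi(g^2)}M.
$$

Each $\nu_l$ has mass zero, so $\pi(g^2)$ may be replaced by $\operatorname{Var}_\pi g$.

Let $\bar\tau=\sum_lq_l\tau_l$ and $\bar u=\sum_lq_lu_l$. Then $1\le\bar u\le1+\bar\tau/\Gamma$. Choose $L=l$ with probability $q_lu_l/\bar u$ and put $\nu=\nu_L/u_L$. This pair is admissible, and $\mathbb E\nu[L]=(V+\bar\tau)/\bar u$. By (8), $V+\bar\tau\le\Gamma\bar u\le\Gamma+\bar\tau$. Hence $V\le\Gamma$.

*Step 3: truncation.* Take a feasible point with objective at most $2\Gamma$, and call its matrix $K_0$. The functions $h_l=a_l+g_l\ge l$ satisfy $\pi(h_l-l)\le2\Gamma$, and $\pi(\operatorname{diag}K_0)\le8M\Gamma^2$. Since $\sqrt M\,\Gamma\ge1$,

$$
|a_l|\le\pi h_l+\sqrt{\pi(\operatorname{diag}K_0)}\le C\sqrt M\,\Gamma.
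$$

So $K_1=2K_0+2\max_la_l^2\,\mathbf 1\mathbf 1^\top$ satisfies $h_lh_l^\top\preceq K_1$ and $\pi(\operatorname{diag}K_1)\le C_1M\Gamma^2$.

The set $S=\{x:K_1(x,x)\le C_1M\Gamma\}$ has $\pi(S^c)\le\Gamma$. With $D=\operatorname{Diag}(\mathbf 1_S)$, the choices

$$
f_l=h_l\mathbf 1_S+\mathbf 1_{S^c},\qquad K=2DK_1D+2\,\mathbf 1_{S^c}\mathbf 1_{S^c}^\top
$$

satisfy (4) and (5). ∎

### C. Proof of Theorem 1

*Lower bound.* Let $(L,X)$ be finitely supported with maximal correlation at most $M^{-1/2}$. Take $U_x=\delta_x$, $\pi=\operatorname{Law}(X)$ and $\nu=\operatorname{Law}(X\mid L)-\pi$. This pair is admissible, and Lemma 1(i) gives the bound.

For the last assertion of the theorem, suppose $l(x)=1$ and $l(x')=0$. Take $\pi$ uniform on $\{x,x'\}$, $L=l$ and $\nu=(\delta_x-\delta_{x'})/(2\sqrt M)$. Lemma 1 gives $R_M\ge c/\sqrt M-C/M$.

*Upper bound, Step 1: reductions.* Assume $n<\infty$. Replace $\mathcal F$ by its approximating subset, at a cost of $2M^{-1/2}$. Partition $\mathcal X$ into finitely many measurable parts on which every remaining loss varies by at most $1/M$, and map each point to a representative of its part. Composing kernels with this map costs at most $2/M$. Neither step increases $B_{\mathcal F}$. So we may assume that $\mathcal X$ is finite and $|\mathcal F|=n$. Put

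$$
\Gamma=2B_{\mathcal F}(M^{-1/2})+M^{-1/2}+\frac{\log^4(2nM)}M.
$$

It suffices to prove $R_M\le C\Gamma/\sqrt\alpha$. We may assume that $\Gamma$ is below a small absolute constant, since otherwise the zero kernel suffices. Let $T=\lceil8\log(2nM)\rceil$ and $m=\lfloor M/(2T)\rfloor$. Then $m\ge M/(4T)$.

*Step 2: learning a kernel from one block.* Let $\mathcal K$ be the compact convex set of tuples $(K,(f_l))$ satisfying (4). We claim that there is a map $\mathcal X^m\to\mathcal K$ such that, for every $P$ and $l$, its output on $m$ samples from $P$ satisfies

$$
\mathbb E\Big[P(f_l-l)+\frac{P(\operatorname{diag}K)}{M\Gamma}\Big]\le C_2\Gamma.\tag{9}
$$

These maps form a finite-dimensional compact convex set, and the left side is affine in the map. By the minimax theorem, it is enough to achieve (9) on average under each finitely supported prior on the pair $(P,L)$.

Given $(P,L)$, let $X_1,\dots,X_m$ be i.i.d. from $P$. We use the chain rule for mutual information, as in correlation rounding [12]. Since $I(L;X_1,\dots,X_m)\le\log n$, some $j<m$ satisfies

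$$
I(L;X_{j+1}\mid X_1,\dots,X_j)\le(\log n)/m.
$$

Let $\pi$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$. Output the tuple that Lemma 2 assigns to $\pi$. Then

$$
\mathbb E\,P(\operatorname{diag}K)=\mathbb E\,K(X_{j+1},X_{j+1})=\mathbb E\,\pi(\operatorname{diag}K)\le C_0M\Gamma^2.
$$

Let $\pi_L$ be the conditional law of $X_{j+1}$ given $L,X_1,\dots,X_j$. By (4), the function $h=f_L-L$ takes values in $[0,b]$, where $b=\sqrt{C_0M\Gamma}$. The variational formula for relative entropy gives

$$
\pi_Lh\le b\,\mathrm{KL}(\pi_L\|\pi)+b\log\pi(e^{h/b})\le b\,\mathrm{KL}(\pi_L\|\pi)+2\pi h.
$$

Consequently,

$$
\mathbb E\,Ph=\mathbb E\,\pi_Lh\le\frac{b\log n}m+6\Gamma\le C\sqrt{\Gamma\cdot\frac{\log^4(2nM)}M}+6\Gamma\le C\Gamma.
$$

This proves (9).

*Step 3: all losses at once.* Apply this map to $T$ disjoint blocks of $m$ samples, and let $\bar K$ be the average of the $T$ kernels. Let $\hat P$ be the empirical measure of the remaining samples, of which there are at least $M/2$. By (2) and (9),

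$$
\mathbb E\|\mu_{\hat P}-\mu_P\|_{\bar K}^2\le2C_2\Gamma^2.
$$

The ball with kernel $\bar K$, center $\mu_{\hat P}$ and radius $\epsilon=\Gamma\sqrt{2C_2/\alpha}$ is therefore valid.

Call a block *good for $l$* if its output satisfies $P(f_l-l)\le4C_2\Gamma$. The blocks are good independently, each with probability at least $3/4$. By Hoeffding's inequality, every $l$ has at least $T/2$ good blocks, except with probability at most $ne^{-T/8}\le1/M$.

On this event, let $\bar f_l$ be the average of $f_l$ over the blocks good for $l$. This function is used only in the analysis. It satisfies $\bar f_l\ge l$ and $\bar f_l\bar f_l^\top\preceq2\bar K$. For $Q\in\mathcal C$, (2) gives

$$
Ql-Pl\le P(\bar f_l-l)+(Q-P)\bar f_l\le4C_2\Gamma+\sqrt2\big(\epsilon+\|\mu_{\hat P}-\mu_P\|_{\bar K}\big).
$$

Off the event we use $\Delta\le1$. Taking expectations completes the proof. ∎

### D. Proof of Lemma 3

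We use two published facts, for integers $D\ge1$.

- *Guth–Katz partitioning, in the form of* [16]. For an absolutely continuous probability measure on $\mathbb R^d$, there is a nonzero polynomial $q$ of degree at most $D$ such that each component of $\{q\ne0\}$ has mass at most $CD^{-d}$.
- *Component counts* [17]. If $q$ has degree at most $D$, then $\{q\ne0\}$ has at most $CD^d$ components. The zero set of a nonzero polynomial of degree at most $s$ meets at most $CD^{d-1}$ of them.

Let $(L,X)$ be finitely supported with maximal correlation at most $\rho$. We first smooth $X$.

For $\mathcal S_s$, choose $\tau>0$ smaller than every nonzero value $|g(x)|$, where $g$ ranges over the finitely many defining polynomials and $x$ over the support of $X$. At these points, the sign of $g$ is determined by the signs of $g-\tau$ and $g+\tau$, neither of which vanishes. Redefine the sets using these $2s$ polynomials. Their indicators are unchanged on the support and constant near each of its points.

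Add to $X$ independent uniform noise from a sufficiently small ball. This preserves the bias and does not increase the maximal correlation. For $\mathcal G$, extend the losses to $[-2,2]^d$ by their formula; the noise then changes the bias by an arbitrarily small amount. In both cases the law $\pi$ of $X$ is now absolutely continuous.

For each $j\ge0$ choose a partitioning polynomial $q_j$ of degree at most $2^j$. For $\mathcal G$, multiply it by the equations of the grid hyperplanes of mesh $2^{-j}$ that meet $[-2,2]^d$. Call the components of $\{q_0\cdots q_j\ne0\}$ with positive mass the *cells of level $j$*. They are nested, there are at most $C2^{jd}$ of them, and each has mass at most $C2^{-jd}$. For $\mathcal G$ they also have diameter at most $C2^{-j}$.

A cell is *crossed* by $l$ if one of the polynomials defining $l$ vanishes somewhere in it. The crossed cells of level $j$ have total mass at most $C2^{-j}$. Define $l_j$ to equal $l$ on uncrossed cells, and the supremum of $l$ over the cell on crossed ones.

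Put $\gamma=0$ for $\mathcal S_s$ and $\gamma=1$ for $\mathcal G$. Then $l_j$ is affine on each cell, and $0\le l_j-l\le C2^{-\gamma j}$. It follows that

$$
\pi(l_j-l)\le C2^{-(1+\gamma)j},\qquad \pi\big((l_j-l_{j-1})^2\big)\le C2^{-(1+2\gamma)j},
$$

where $l_{-1}=0$.

Suppose $g_L=\sum_{i=1}^Da_i(L)e_i$, where the $e_i$ are fixed and orthonormal in $L^2(\pi)$. Then

$$
\mathbb Eg_L(X)-\mathbb Eg_L(X')=\sum_i\operatorname{Cov}(a_i(L),e_i(X))\le\rho\sum_i\sqrt{\mathbb Ea_i(L)^2}\le\rho\sqrt{D\,\mathbb E\,\pi(g_L^2)}.
$$

Apply this to $L_j-L_{j-1}$, which lies in a fixed space of dimension at most $C2^{jd}$. Since $L\le L_J$, summing over $j\le J$ gives

$$
\mathbb EL(X)-\mathbb EL(X')\le C2^{-(1+\gamma)J}+C\rho\sum_{j=0}^J2^{j(d-1-2\gamma)/2}.
$$

Choosing $2^J\asymp\rho^{-2/(d+1)}$ proves all three bounds. ∎

### E. Proof of Theorem 2

*Upper bounds.* For $\mathcal G$ we have $\log n\le C\log M$, so Theorem 1 and Lemma 3 apply directly.

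For $\mathcal S_s$, we use the first half of the sample to build a finite class of supersets. The construction uses canonical simplices, in the spirit of [18]. Write a set as $A_{\theta,\Phi}$, where $\Phi$ is one of finitely many sign rules and $\theta\in[-1,1]^p$ lists the rescaled coefficients. The values of the polynomials at the first-half samples are at most $sM$ linear forms in $\theta$.

Fix $\theta$. Require each form to be $\ge0$, $=0$ or $\le0$ according to its sign at $\theta$. This defines a polytope in $[-1,1]^p$ containing $\theta$. Its vertices belong to a set of at most $(sM+2p)^p$ points that depends only on the samples.

By Carathéodory's theorem, $\theta$ is a convex combination, with strictly positive weights, of at most $p+1$ vertices. Let $\sigma$ be the set of all strictly positive convex combinations of those vertices. Each form has constant sign on $\sigma$, because it does not take opposite signs at the vertices. Therefore

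$$
A^+=\bigcup_{\theta'\in\sigma}A_{\theta',\Phi}
$$

contains $A=A_{\theta,\Phi}$, and $A^+\setminus A$ contains no first-half sample.

There are at most $(2M)^C$ sets $A^+$. By Tarski–Seidenberg quantifier elimination, with the vertices as parameters, they lie in $\mathcal S_{s'}$ for some $s'=s'(s,d)$. The differences $A^+\setminus A$ thus belong to a fixed class of finite VC dimension. The VC inequality [19] gives $\mathbb E\sup_AP(A^+\setminus A)\le C/\sqrt M$.

Conditionally on the first half, apply Theorem 1 and Lemma 3 to the finite class $\{A^+\}$, using the second half. The resulting rule is valid. Since $\Delta(A)\le\Delta(A^+)+P(A^+\setminus A)$, its expected overestimate is at most $Cr_M$.

*Lower bounds, Step 1: ridge perturbations.* Let $\pi$ be uniform on the unit ball. Draw $w$ uniformly from the unit sphere and $t$ independently and uniformly from $[-1/2,1/2]$. Let $\chi\ge-1$ be a bounded function supported in $[-1/4,1/4]$. Put

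$$
g(x)=\chi(w^\top x-t),\qquad \nu=\tfrac12(g-\pi g)\,\pi.
$$

In each case below $|\pi g|\le1$, so $\nu\ge-\pi$. Clearly $\nu$ has mass zero.

For $f\in L^2(\pi)$ let $F=(f-\pi f)\,d\pi/dx$. Then $\nu f=\frac12\int Fg\,dx$. Plancherel's theorem in $t$ gives

$$
\mathbb E(\nu f)^2\le C\int_{S^{d-1}}\int_{\mathbb R}|\hat\chi(u)|^2|\hat F(uw)|^2\,du\,dw.
$$

By polar coordinates and Plancherel's theorem in $\mathbb R^d$, the right side is at most $\operatorname{Var}_\pi(f)/M$ provided that

$$
|\hat\chi(u)|^2\le c_0|u|^{d-1}/M\quad\text{for all }u,\tag{10}
$$

where $c_0=c_0(d)$ is small enough.

*Step 2: the profile.* Suppose $d\ge2$. Let $\Pi$ be the orthogonal projection in $L^2[-1,1]$ onto polynomials of degree at most $d$. For a bounded $\lambda\ge0$ with $\|\lambda\|_1\le1$, we have $\|\Pi\lambda\|_\infty\le C$. So for a constant $c_1=c_1(d)>0$, the function

$$
\psi=c_1(\lambda-\Pi\lambda)\mathbf 1_{[-1,1]}
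$$

satisfies $\psi\ge-1$ and $\|\psi\|_1\le C$. Its moments up to order $d$ vanish. Hence $|\hat\psi(u)|\le C\min(1,|u|^{d+1})$, and so $|\hat\psi(u)|^2\le C|u|^{d-1}$.

For $\chi=\psi(\cdot/h)$ we get $|\hat\chi(u)|^2\le Ch^{d+1}|u|^{d-1}$. Thus (10) holds with $h=cM^{-1/(d+1)}$.

The density $\varphi$ of $w^\top x$ under $\pi$ is smooth and positive on $[-3/4,3/4]$. Taylor expansion and the vanishing moments give

$$
\pi g=h\int\psi(z)\varphi(t+hz)\,dz=O(h^3).
$$

For $L=\mathbf 1\{w^\top x>t\}$, choose $\lambda(z)=\mathbf 1\{z>0\}$. Then $\int\psi\lambda=c_1\|\lambda-\Pi\lambda\|_2^2>0$, and

$$
\nu L=\tfrac12h\,\varphi(t)\int\psi\lambda+O(h^2)\ge ch.
$$

For $L=\frac12(w^\top x-t)_+$, choose $\lambda(z)=z_+$. The same computation gives $\nu L=\frac14h^2\varphi(t)\int\psi\lambda+O(h^3)\ge ch^2$.

For $d=1$, take $\chi(z)=(h/z)\mathbf 1\{h\le|z|\le1/4\}$ with $h=c/\sqrt M$. The sine integral is bounded, so $|\hat\chi|\le Ch$ and (10) holds. Here $\pi g=0$, and the half-line satisfies $\nu L=\frac h4\log\frac1{4h}$.

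*Step 3: discretization.* Partition the ball into the Voronoi cells $V_1,\dots,V_N$ of a maximal $r$-separated subset. Each cell has diameter at most $2r$ and mass at least $cr^d$. Put

$$
U_y=\pi(\cdot\mid V_y),\qquad \pi_y=\pi(V_y),\qquad \nu_y=\nu(V_y).
$$

Applying Step 1 to functions constant on cells shows that this pair is admissible. The quantity $\nu[L]$ is the $\nu$-integral of the cell averages of $L$. It therefore differs from $\nu L$ by at most $Cr\|\chi\|_\infty$.

For the hinge, take $r=c'h^2$ with $c'$ small. Lemma 1 then proves the lower bound in (c).

For half-spaces, take $r=c'h$. Then $\nu[L]\ge cr_M$, and $M\pi_y\ge cM^{1/(d+1)}$ for every $y$. By Chernoff's bound, the random $P$ of Lemma 1 lies in $\mathcal P_0$ with probability at least $1-1/M$. A rule valid on $\mathcal P_0$ therefore meets the coverage hypothesis of Lemma 1. Part (ii) gives

$$
\mathbb E\big[\Delta(L)\mathbf 1\{P\in\mathcal P_0\}\big]\ge cr_M-C/M.
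$$

Some fixed $P\in\mathcal P_0$ and some fixed $L$ attain at least this average. This proves (b), and with it the lower bound in (a). ∎

### F. Proof of Proposition 1

Validity follows from (2) and Markov's inequality. Let $f_j$ be the indicator of the union of the level-$j$ cubes that meet $A$, and put $f_{-1}=0$. Then $f_J\ge\mathbf 1_A$ and $P(f_J-\mathbf 1_A)\le Ca\Lambda2^{-J}$.

The difference $f_j-f_{j-1}$ is constant on cubes of level $j$, bounded by one, and nonzero on at most $Ca2^{j(d-1)}$ of them. Its squared norm for the $j$th summand of $k$ is therefore at most $Ca2^{j(d-1)/2}$. For a sum of kernels, the squared norm of a sum is at most the sum of these squared norms. Thus $\|f_J\|_{\mathcal H}^2\le Ca\kappa$, and

$$
\Delta(A)\le Ca\Lambda2^{-J}+C\sqrt{a\kappa}\,\big(\epsilon+\|\mu_{\hat P}-\mu_P\|_{\mathcal H}\big).
$$

The right side does not depend on $A$, and its expectation is at most $Ca\Lambda(2^{-J}+\kappa/\sqrt M)$. Finally, $\kappa\le C2^{J(d-1)/2}$ for $d\ge2$, and $\kappa=J+1$ for $d=1$. ∎

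### G. Proof of Proposition 2

Use the construction of Sec. VI-E with

$$
\lambda=(2\eta)^{-1}\mathbf 1_{(-\eta,\eta)},\qquad L=\mathbf 1\{|w^\top x-t|<\eta h\}.
$$

Since $\|\lambda\|_1=1$, the choice of $h$ and the estimate $\pi g=O(h^3)$ are uniform in $\eta$. For small $\eta$,

$$
\int_{-\eta}^{\eta}\psi\ge c_1(1-C\eta)\ge c_1/2.
$$

Hence $\nu L\ge ch$, again uniformly in $\eta$.

The probability that one of the $2M$ cells defining $P$ meets the slab is at most $CM(\eta h+r)$. Choose $\eta$, and then $r$, so small that this is at most $1/M$ and that $\nu[L]\ge ch/2$. Lemma 1(ii) yields

$$
\mathbb E\big[\Delta(L)\mathbf 1\{PL=0\}\big]\ge ch-C/M.
$$

Fixing $P$ and $L$ proves the claim. ∎

### H. Proof of Proposition 3

By monotonicity, we may take $M=2^d-1$. Let $\pi$ be uniform on $\{0,1\}^d$, let $U_x=\delta_x$, and draw $w$ uniformly from $\{0,1\}^d\setminus\{0\}$. Put $m=\sum_iw_i$ and $t=\lceil m/2\rceil$, and define

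$$
L=\mathbf 1\{w^\top x\ge t\},\qquad \nu_x=(-1)^{t+w^\top x}\pi_x.
$$

Parseval's identity gives $\mathbb E(\nu f)^2=\operatorname{Var}_\pi(f)/(2^d-1)$, so the pair is admissible. Moreover,

$$
\nu[L]=2^{-m}\sum_{j=t}^m(-1)^{t+j}\binom mj=2^{-m}\binom{m-1}{t-1}\ge\frac c{\sqrt d}.
$$

Lemma 1 gives $R_M\ge c/\sqrt d-C/(2^d-1)$, which proves the claim for large $d$. ∎
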